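\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\bra}[1]{\langle #1\vert}
\newcommand{\ket}[1]{\vert #1\rangle}
\newcommand{\kb}[2]{\vert #1\rangle\!\langle #2\vert}
\newcommand{\HC}{\mathcal{H}}
\newcommand{\VC}{\mathcal{V}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\sll}{\mathfrak{sl}}
\newcommand{\Pb}{\overline{\Pi}}

\title{Spatial correlation in parameterized quantum circuits costs at most quasi-polynomial depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Using one gate at every position of a circuit layer is a standard way to enlarge the gradients of a variational quantum algorithm, and it is expected to be paid for in expressibility or depth. We bound this price on periodic lattices of any dimension, for circuits in which each layer repeats a single nearest-neighbor two-qubit gate. First, such circuits generate exactly the translation invariant unitaries that have determinant one in each momentum sector. Second, every translation invariant state prepared by an arbitrary circuit of $S$ gates is prepared to error $\epsilon$ by a correlated circuit of depth $\exp\OC(\log^{2}(nS/\epsilon))$, where $n$ is the number of unit cells. The same bound holds for compiling translation invariant unitaries in Hilbert--Schmidt distance. The correlated circuit acts on the same qubits as the original one, and uses no ancilla, boundary or encoding. Consequently, any energy of a translation invariant Hamiltonian that is reached by a polynomial-size circuit is also reached, in a suitable momentum sector, by a fully correlated ansatz of quasi-polynomial depth.
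\end{abstract}

\section{Introduction}

A variational quantum algorithm minimizes a cost function over a family of parameterized circuits. The family must contain a good solution at a reasonable depth, and its cost landscape must be trainable. These requirements compete, because sufficiently random circuits have barren plateau landscapes \cite{mcclean,holmes}. A common compromise is spatial correlation, in which all gates of a layer share their parameters. The quantum approximate optimization algorithm \cite{farhi} has this form, as does any device driven by global pulses.

Volkoff and Coles \cite{vc} proved that a correlated layer $W^{\otimes \xi}$ can have large gradients even for a global cost function. They traced the effect to the smaller region of state space that a correlated circuit explores, and anticipated a tradeoff between trainability and algorithm complexity. How large can the loss in complexity be? On a periodic lattice, correlated layers commute with translations, so they can only reach symmetric targets. But a general circuit may break the symmetry at every intermediate step and restore it only at the end. A correlated circuit cannot follow such a route. It has no boundary from which to count positions, and in a variational problem all qubits carry data, so there is no room for a pointer. It is therefore conceivable that some symmetric states of low complexity need exponential depth, or cannot be reached at all.

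In this work, we show that neither occurs. We first show how a correlated circuit can use one sublattice as a reference frame for the other (Section \ref{sec:address}). From this we determine the group of all correlated circuits: apart from the symmetry, the only constraint is one determinant per momentum sector (Section \ref{sec:deep}).

Our main result concerns depth (Section \ref{sec:complex}). Let a translation invariant state or unitary on $n$ unit cells be given by any circuit of $S$ two-qubit gates, with no restriction on geometry or symmetry. We construct a correlated nearest-neighbor circuit on the same qubits that approximates it to error $\epsilon$ and has depth
\begin{equation}
L=\exp\OC\left(\log^{2}(nS/\epsilon)\right).
\label{eqn:main}
\end{equation}
For polynomial $S$ and $1/\epsilon$, this is $n^{\OC(\log n)}$.

\section{Background}

Fix a dimension $D\ge1$. Let $G=\mathbb{Z}_{\ell_{1}}\times\cdots\times\mathbb{Z}_{\ell_{D}}$ with all $\ell_{i}\ge3$, and let $n=|G|$. Each cell $g\in G$ contains two qubits $a_{g}$ and $b_{g}$. We call the two sublattices the \emph{tracks} $a$ and $b$. The neighbors of $a_{g}$ are the qubits $b_{g+s}$ with $s\in\{0,1\}^{D}$. For $D=1,2,3$ this gives the ring, the square lattice and the body-centered cubic lattice.

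\begin{definition}[Correlated circuit]
A correlated layer applies one gate $W\in SU(4)$ to all pairs $(a_{g},b_{g+s})$, $g\in G$, for one $s\in\{0,1\}^{D}$. A correlated circuit of depth $L$ is a product of $L$ correlated layers.
\end{definition}

For $D=1$ this is the brickwork ansatz on a ring of $2n$ qubits with 15 parameters per layer. Correlated circuits commute with the translations $T_{g}$. For a character $k$ of $G$, the momentum sector $\HC_{k}$ is the range of $P_{k}=n^{-1}\sum_{g}\overline{k(g)}T_{g}$. We write
\begin{equation}
\Phi(Y)=\sum_{g\in G}T_{g}YT_{g}^{\dagger}
\end{equation}
for the sum of all translates of an operator. The operator norm is $\Vert Y\Vert$, and $\Vert Y\Vert_{2}=(4^{-n}\tr\, Y^{\dagger}Y)^{1/2}$ is the normalized Hilbert--Schmidt norm.

All constants depend only on $D$, and $n$ is assumed to exceed such a constant. A quantity is \emph{negligible} if it is $2^{-\Omega(n)}$. A \emph{short formula} is a Boolean formula of depth $\OC(\log n)$ in NOT and two-input AND gates, whose variables are qubits in the computational basis. We identify it with the diagonal projector onto the strings that satisfy it.

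\subsection{Computation under translation invariance}

Global pulses suffice for universal quantum computation when a boundary or a specially prepared pointer singles out a position \cite{lloyd,benjamin,raussendorf,hu}. Vollbrecht and Cirac \cite{vollbrecht} obtained universality with fully translation invariant operations by using additional internal levels to hold pointers. These schemes use a boundary or act on an encoded register, so they do not prepare a prescribed state of all the qubits of a periodic lattice.

For the full register, Kraus, Wolf and Cirac \cite{kwc} showed that uniform nearest-neighbor Hamiltonians on a ring do not generate all translation invariant Hamiltonians. Further obstructions and lower bounds on the codimension of the generated Lie algebra appear in \cite{zimboras,lastres}. Related restrictions for on-site symmetries were found by Marvian \cite{marvian}. The easy inclusion in Theorem \ref{thm:group} is a trace obstruction of this known type, and the new content is that there is no other. The classification in \cite{wiersema} concerns a different problem, in which every bond has its own coefficient. Efficient constructions are known for particular symmetric tasks, such as translation invariant pseudorandom unitaries \cite{schuster} and standard subroutines in a model of symmetric circuits \cite{castro}. We are not aware of an earlier subexponential bound on the overhead of spatial correlation for general targets.

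We use three ideas from complexity theory: Barrington's evaluation of formulas by group commutators \cite{barrington}, whose one-qubit form appears in \cite{ckp}; Ben-Or and Cleve's multiplication by commutators of elementary matrices \cite{benor}; and Savitch's recursive halving \cite{savitch}.

\section{\label{sec:address}Addressing in correlated circuits}

\subsection{Reference frames}

A layer on the pairs $(a_{g},b_{g+s})$, for an arbitrary offset $s\in G$, is a correlated circuit of depth $\OC(n)$. Indeed, a layer of swaps with offset $s'$ followed by one with offset $s''$ shifts the contents of track $a$ by $s'-s''$ and those of track $b$ by $s''-s'$. Conjugation by such shifts changes an offset by any element of $2G$, and $\{0,1\}^{D}$ meets every coset of $2G$. Here and below, the phase of a gate that is used only for conjugation is irrelevant. All statements in this section also hold with the tracks exchanged.

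\begin{lemma}\label{lem:barr}
Let $F$ be a short formula on track $a$, and let $\sigma$ be a traceless Hermitian operator on one qubit of track $b$. Then $e^{i\Phi(F\otimes\sigma)}$ is a correlated circuit of depth $\poly(n)$.
\end{lemma}

\begin{proof}
This unitary applies $u=e^{i\sigma}\in SU(2)$ to each qubit of track $b$ for which the corresponding translate of $F$ is true. We construct it for all $u$ by induction on $F$. For a single variable, it is one layer of controlled-$u$ gates at some offset. For $\neg F$, apply $u$ everywhere and then $u^{-1}$ controlled on $F$. For $F_{1}\wedge F_{2}$, write $u=vwv^{-1}w^{-1}$, and control the factors $v^{\pm1}$ on $F_{1}$ and the factors $w^{\pm1}$ on $F_{2}$. This is possible because every element of a special unitary group is a commutator \cite{goto}. Each level of $F$ multiplies the depth by at most a constant.
\end{proof}

Call a string $x\in\{0,1\}^{G}$ \emph{free} if its $n$ translates are distinct. At most $n2^{n/2}$ strings are not free. Fix an ordering of $G$. The \emph{leader} of a free string is the unique $g$ for which $(x_{g+h})_{h\in G}$ is lexicographically least. Let $\Lambda^{a}_{g}$ project onto the basis states in which track $a$ is free with leader $g$, and set
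\[
\Pi^{a}=\sum_{g}\Lambda^{a}_{g},\qquad \Pb^{a}=1-\Pi^{a}.
\]
All of these are short formulas. Since $\Lambda^{a}_{g}T_{h}\Lambda^{a}_{g}=0$ for $h\neq0$, any operators $Y,Y'$ satisfy
\begin{equation}
\Phi(Y\Lambda^{a}_{g})\,\Phi(\Lambda^{a}_{g}Y')=\Phi(Y\Lambda^{a}_{g}Y').
\label{eqn:mult}
\end{equation}
For a unitary $V$ that is diagonal on track $a$, define its \emph{framed} version
\[
[V]^{a}_{g}=1+\Phi\big(\Lambda^{a}_{g}(V-1)\big).
\]
It acts as $T_{h}VT_{h}^{\dagger}$ when the leader is $g+h$, and as the identity when track $a$ is not free. Framing respects products, and $[e^{iY}]^{a}_{g}=e^{i\Phi(\Lambda^{a}_{g}Y)}$.

\begin{lemma}\label{lem:frame}
Let $R$ be a set of $r$ qubits of track $b$, let $v\in SU(2^{r})$ act on $R$, and let $F$ be a short formula on the qubits of both tracks outside $R$. Then $[F\otimes v+(1-F)\otimes1]^{a}_{g}$ is a correlated circuit of depth $\poly(n,2^{r})$.
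\end{lemma}

\begin{proof}
Lemma \ref{lem:barr} gives framed single-qubit gates on track $b$, optionally controlled on a qubit of track $a$.

To obtain an entangling gate, let $e\in G$ be a unit vector. By Lemma \ref{lem:barr} with the tracks exchanged, $E=\exp(i\theta\sum_{j}Z_{a_{j}}Z_{b_{j}}Z_{b_{j+e}})$ has polynomial depth. Put $x_{h}=[iX_{b_{h}}]^{a}_{g}$ and
\[
E'=Ex_{h}E^{-1}x_{h}^{-1},\qquad E''=E'x_{h+e}E'^{-1}x_{h+e}^{-1}.
\]
When track $a$ is not free, $E''=1$. When its leader is $g$, each commutator doubles the terms of the exponent that contain the flipped qubit and cancels the others. Since $2e\ne0$, only the term $j=h$ contains both $b_{h}$ and $b_{h+e}$. By translation invariance,
\[
E''=[\exp(4i\theta Z_{a_{h}}Z_{b_{h}}Z_{b_{h+e}})]^{a}_{g}.
\]
Conjugation by a framed flip of $b_{h}$, controlled on $a_{h}$, removes the factor $Z_{a_{h}}$. We now have all framed $SU(4)$ gates on adjacent cells of track $b$, and swaps extend them to any pair of cells.

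Write $v=Q\Delta Q^{\dagger}$ with $\Delta$ diagonal of determinant one. Up to a phase that cancels, $Q$ is an exact product of $\poly(2^{r})$ two-qubit gates. The matrix $\Delta$ is a product of fewer than $2^{r}$ rotations about Pauli $Z$ strings, each conjugate to a single-qubit rotation. Controlling these single-qubit rotations proves the lemma when $F$ is one variable, on either track. The induction of Lemma \ref{lem:barr}, carried out in $SU(2^{r})$, gives all short formulas.
\end{proof}

\subsection{Periodic strings}

Lemma \ref{lem:frame} gives no control over strings with a nontrivial period, and a target state can be supported entirely on these. The next lemma, proved in Appendix \ref{app:flat}, moves any state away from them.

\begin{lemma}\label{lem:flat}
There is a probability distribution on correlated circuits $C$ of depth $\poly(n)$ with the following property. For every unit vector $\phi$ and every projector $F$ onto at most $n2^{3n/2}$ computational basis states, $\mathbb{E}\Vert FC\phi\Vert^{2}$ is negligible, uniformly in $\phi$ and $F$.
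\end{lemma}

In particular, the lemma applies to $F=\Pb^{a}$ and $F=\Pb^{b}$.

\section{\label{sec:deep}Expressibility of deep correlated circuits}

\begin{theorem}\label{thm:group}
A unitary is a correlated circuit if and only if it commutes with all translations and has determinant one on every momentum sector. That is, the correlated circuits form the group $\prod_{k}SU(\HC_{k})$.
\end{theorem}

\begin{proof}
The correlated circuits form the connected Lie group generated by the Hamiltonians $\Phi(h)$, with $h$ traceless and supported on a bond. Let $\g$ be its complexified Lie algebra, which is closed under adjoints. We show that $\g=\bigoplus_{k}\sll(\HC_{k})$.

\emph{Upper bound.} A translation permutes each track separately, and the trace of a qubit permutation times a traceless one-qubit operator is zero. Hence $\tr\, T_{g}h=0$ for every nontrivial Pauli operator $h$ on a bond. It follows that $\tr\, P_{k}\Phi(h)=0$, and so $\g\subseteq\bigoplus_{k}\sll(\HC_{k})$.

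\emph{Strings with a free track.} Let $\Omega$ be the set of $2n$-bit strings with at least one free track. Join $x,y\in\Omega$ by an edge if they differ in one bit and the track not containing that bit is free. Apply Lemma \ref{lem:frame} with the formula that fixes all other bits. It shows that $\Phi(\kb{y}{x})\in\g$ for every edge. The graph is connected: from any vertex, change the track opposite a free one to a fixed free string, and then do the same to the other track.

The group $G$ acts freely on $\Omega$, and edges join different orbits. For orbit representatives $x_{i}$, put $e_{ij}(g)=T_{g}\Phi(\kb{x_{i}}{x_{j}})$, so that
\[
e_{ij}(g)\,e_{j'l}(h)=\delta_{jj'}\,e_{il}(g+h).
\]
Choose the representatives by lifting a spanning tree of the graph of orbits. The tree edges then generate all $e_{ij}(0)$ with $i\ne j$. There are at least three orbits, so commutators show that $G'=\{g:e_{ij}(g)\in\g\}$ does not depend on $i\ne j$ and is a subgroup. An edge between $T_{g}x_{i}$ and $T_{h}x_{j}$ forces $g-h\in G'$. Since $\Omega$ is connected, $G'=G$. Thus $P_{k}e_{ij}(0)\in\g$ for each $k$, which means
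\[
\sll(\VC_{k})\subseteq\g,\qquad \VC_{k}=P_{k}\,\mathrm{span}\,\Omega .
\]
Here operators on a subspace are extended by zero.

\emph{Extension to the whole sector.} Let $\VC$ be maximal among subspaces with $\VC_{k}\subseteq\VC\subseteq\HC_{k}$ and $\sll(\VC)\subseteq\g$, and let $P$ project onto it. Suppose that $(1-P)YP\ne0$ for some $Y\in\g$. Since $\dim\VC\ge3$, the maps from $\VC$ to $\VC^{\perp}$ form an isotypic component for the adjoint action of $\sll(\VC)$. Therefore $(1-P)YP\in\g$. The submodule it generates contains $\kb{w}{v}$ for all $v\in\VC$ and some nonzero $w\in\HC_{k}\cap\VC^{\perp}$. These operators and their adjoints generate $\sll(\VC\oplus\mathbb{C}w)$, contradicting maximality.

So $\VC$ and $\HC_{k}\cap\VC^{\perp}$ are invariant under all correlated circuits. Every vector of the latter space is supported on strings outside $\Omega$. By Lemma \ref{lem:flat}, a nonzero invariant subspace cannot have this property. Hence $\VC=\HC_{k}$.
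\end{proof}

We have $\dim\HC_{k}=(1+o(1))4^{n}/n$, because $|\tr\, T_{g}|\le2^{n}$ for $g\ne0$. Adjusting one phase per sector shows that every translation invariant unitary is within operator norm $\OC(n4^{-n})$ of a correlated circuit. Also, every state of zero momentum is prepared exactly from $\ket{0}^{\otimes2n}$. For this ansatz, the known obstructions to universality are thus exponentially small.

\section{\label{sec:complex}Complexity of correlated circuits}

A general circuit names its qubits relative to a fixed origin, whereas a correlated circuit can only name them relative to the leader. Gates on track $a$ move the leader, and there are no spare qubits in which to store its displacement from the origin. We will instead sum over the displacement. The circuit then becomes a product of $n\times n$ matrices with translation invariant entries, which we evaluate by recursive halving.

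\subsection{Summing over the reference frame}

For Hermitian $H$, let $\cost(H,\eta)$ be the least $L$ such that, for all $|t|\le1$, some correlated circuit of depth at most $L$ is within operator norm $\eta$ of $e^{itH}$. For a general operator $Y$, take the larger of the costs of its Hermitian parts $(Y+Y^{\dagger})/2$ and $(Y-Y^{\dagger})/2i$. Conjugating $Y$ by a correlated circuit adds at most twice the depth of that circuit to the cost.

Let $B\ge2$ and $\eta\le1/2$. Suppose that $Y$ is a linear combination of at most $B$ terms of the form $Y_{i}$ or $[Y_{i},Y_{j}]$, with all coefficients and all $\Vert Y_{i}\Vert$ bounded by $B$. Appendix \ref{app:cost} shows that
\begin{equation}
\cost(Y,\eta)\le M\max_{i}\cost(Y_{i},\eta/M),\qquad M=B^{\kappa}\,2^{\kappa\sqrt{\log_{2}(1/\eta)}},
\label{eqn:cost}
\end{equation}
for an absolute constant $\kappa$.

We will iterate this bound. Suppose that $\log_{2}(B/\eta)$ and the number of nested uses of (\ref{eqn:cost}) are both at most $\lambda\ge1$. As long as the required precision $\eta'$ obeys $\log_{2}(1/\eta')\le A\lambda^{2}$, each use has $\log_{2}M\le\kappa(1+\sqrt{A})\lambda$. For a constant $A\ge1+\kappa(1+\sqrt{A})$, the condition therefore persists through all levels. Hence
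\begin{equation}
\text{the product of all factors $M$ is at most } 2^{A\lambda^{2}}.
\label{eqn:iter}
\end{equation}

To turn commutators into products we need matrix units. Fix $r\ge2$ qubits of track $b$, called the \emph{tag}, and define
\[
E_{cd}=\Phi\big(\Lambda^{a}_{0}\otimes\kb{c}{d}\big),\qquad c,d\in\{0,1\}^{r}.
\]
By (\ref{eqn:mult}), $E_{cd}E_{d'f}=\delta_{dd'}E_{cf}$ and $\sum_{c}E_{cc}=\Pi^{a}$. The tag moves with the leader. It consists of data qubits and is never assumed to be in a known state.

We use two types of \emph{elementary operation}:
\begin{itemize}
\item[(I)] $F\otimes u+(1-F)\otimes u'$, where $u,u'$ are contractions on at most two qubits of track $b$, and $F$ is a short formula on the other qubits;
\item[(II)] $\Pi^{b}\big(FX_{a_{h}}+1-F\big)$, where $F$ is a short formula on track $b$.
\end{itemize}
Type (I) includes every short formula, viewed as a projector. Any two-qubit gate can be moved onto track $b$ by swaps, each made of three CNOT gates between the tracks. So a circuit of $S$ gates becomes a product of $\OC(S)$ elementary operations once $\Pi^{b}$ is inserted at each flip on track $a$.

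\begin{proposition}\label{prop:sim}
Let $Q_{1},\dots,Q_{S}$ be elementary operations, and let
\[
Y=\Phi\big(\Pi^{a}Q_{S}\Pi^{a}Q_{S-1}\cdots\Pi^{a}Q_{1}\Pi^{a}\big).
\]
For all tag values $c,c'$ and $d\ne d'$,
\begin{equation}
\cost(E_{dc}YE_{c'd'},\eta)\le\exp\OC\big(\log^{2}(nS2^{r}/\eta)\big).
\label{eqn:prop}
\end{equation}
\end{proposition}

\begin{proof}
For any operator $Y'$, call the operators $E_{dc}Y'E_{c'd'}$ with $d\ne d'$ its \emph{blocks}. For an interval $I=\{i,\dots,j\}$ and $g,g'\in G$, put
\[
Y^{I}_{gg'}=\Phi\big(\Lambda^{a}_{g}Q_{j}\Pi^{a}\cdots\Pi^{a}Q_{i}\Lambda^{a}_{g'}\big).
\]
These operators have norm at most $n$, and $Y=\sum_{g,g'}Y^{\{1,\dots,S\}}_{gg'}$.

\emph{Recursion.} Split $I$ into an earlier half $I_{1}$ and a later half $I_{2}$. Equation (\ref{eqn:mult}) gives $Y^{I}_{gg'}=\sum_{h}Y^{I_{2}}_{gh}Y^{I_{1}}_{hg'}$. Choose a tag value $f\notin\{d,d'\}$. Then
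\begin{equation}
E_{dc}Y^{I}_{gg'}E_{c'd'}=\sum_{h\in G}\sum_{c''}\Big[E_{dc}Y^{I_{2}}_{gh}E_{c''f}\,,\;E_{fc''}Y^{I_{1}}_{hg'}E_{c'd'}\Big],
\label{eqn:rec}
\end{equation}
because the reversed products contain $E_{c'd'}E_{dc}=0$. Both arguments of each commutator are again blocks. After $\lceil\log_{2}S\rceil$ levels we reach single operations.

\emph{Type (I).} It suffices to treat one term $F\otimes u$. It is diagonal on track $a$, so only $g=g'$ contributes. Its block is
\[
\Phi\big(\Lambda^{a}_{g}\,\kb{d}{c}\,(F\otimes u)\,\kb{c'}{d'}\big),
\]
with the tag translated by $g$. Let $R$ consist of this tag and the support of $u$. Substitute the values given by $c$ for any tag variables in $F$. The block takes the form $\Phi(\Lambda^{a}_{g}F'\otimes y)$, where $F'$ is a short formula outside $R$ and $y$ acts on $R$. The operator $y$ has the tensor factor $\kb{d}{d'}$, so it is traceless. By Lemma \ref{lem:frame}, the block has cost $\poly(n,2^{r})$ with zero error.

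\emph{Type (II).} The term $\Pi^{b}(1-F)$ is of type (I). Split the other term, $\Phi(\Lambda^{a}_{g}\Pi^{b}FX_{a_{h}}\Lambda^{a}_{g'})$, according to the leader $j$ of track $b$, the initial value $z$ of $a_{h}$, and the initial parity of track $a$. This gives $4n$ pieces of the form
\[
N=\Phi\big(\Lambda^{b}_{j}F'\otimes\kb{1-z}{z}_{a_{h}}\big).
\]
Here $F'$ is a short formula on the qubits other than $a_{h}$. It checks $F$, the parity, and the leaders of track $a$ before and after the flip. By Lemma \ref{lem:frame} with the tracks exchanged, $N$ has polynomial cost with zero error.

Now $N=\Pi^{a}N\Pi^{a}$ maps one parity of track $a$ to the other. Given $v,v'\in SU(2^{r})$, Lemma \ref{lem:frame} provides a correlated circuit that applies $v$ to the tag at the initial parity and $v'$ at the final parity. Conjugating $N$ by it gives $[v']^{a}_{0}\,N\,[v^{\dagger}]^{a}_{0}$. Every $\kb{d}{c}$ is a combination, with coefficients of modulus at most one, of the $4^{r}$ Pauli strings rescaled to have determinant one. So each block of $N$ is a combination of $16^{r}$ operators of cost $\poly(n,2^{r})$.

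Altogether we use (\ref{eqn:cost}) at $\log_{2}S+\OC(1)$ levels, with $B=\poly(n,2^{r})$. Equation (\ref{eqn:iter}) gives (\ref{eqn:prop}).
\end{proof}

\subsection{Variational compiling}

We measure the error of a compiled unitary in the Hilbert--Schmidt norm, which controls the usual cost function for variational compiling \cite{khatri}. In the next two theorems, $\gamma>0$ is a sufficiently small constant.

\begin{theorem}\label{thm:unitary}
Let $U$ be a translation invariant unitary given by a circuit of $S$ arbitrary two-qubit gates on the $2n$ qubits. Let $0<\epsilon<1$ and $S/\epsilon\le2^{\gamma n}$. Then there is a correlated circuit $V$ of depth (\ref{eqn:main}) with $\Vert V-U\Vert_{2}\le\epsilon$.
\end{theorem}

\begin{proof}
It suffices to reach error $\OC(\epsilon)$.

\emph{A Hamiltonian for $U$.} Some arc of the unit circle of length $\Omega(\epsilon^{2})$ contains at most a fraction $\epsilon^{2}$ of the eigenvalues of $U$. Take a branch of the argument outside this arc and interpolate linearly across it. Approximate this bounded Lipschitz function uniformly to error $\epsilon$ by a Fej\'er mean. We obtain a Hermitian operator $H=\sum_{|j|\le q}\alpha_{j}U^{j}$ with $q=\poly(1/\epsilon)$, $|\alpha_{j}|=\OC(1)$, and $\Vert e^{iH}-U\Vert_{2}=\OC(\epsilon)$.

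For $j\ge0$, let $\widetilde{U}_{j}$ be the circuit for $U^{j}$ with the projectors $\Pi^{a},\Pi^{b}$ inserted as in Proposition \ref{prop:sim}. Put $\widetilde{U}_{-j}=\widetilde{U}_{j}^{\dagger}$ and
\[
\widetilde{H}=\frac1n\sum_{|j|\le q}\alpha_{j}\Phi(\widetilde{U}_{j}).
\]
Each insertion causes a Hilbert--Schmidt error of at most $(n2^{-n/2})^{1/2}$. The map $\Phi/n$ is a contraction that fixes $U^{j}$. Hence $\Vert\widetilde{H}-H\Vert_{2}=\OC(q^{2}S\sqrt{n}\,2^{-n/4})\le\epsilon$, and so $\Vert e^{i\widetilde{H}}-U\Vert_{2}=\OC(\epsilon)$. Moreover $\widetilde{H}=\Pi^{a}\widetilde{H}\Pi^{a}$ and $\Vert\widetilde{H}\Vert=\OC(q)$.

\emph{Reduction to blocks.} We will take $r=\OC(\log(2/\epsilon))$. Call an operator \emph{cheap} if its cost is bounded by (\ref{eqn:main}) at precision $(\epsilon/nS)^{\OC(1)}$. The blocks of $\widetilde{H}$ are cheap by Proposition \ref{prop:sim}. By (\ref{eqn:iter}), the few further uses of (\ref{eqn:cost}) made below preserve this bound. Define
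\[
J_{c,d}=E_{dc}\widetilde{H}E_{cd},\qquad J=2^{-r}\sum_{c,d}J_{c,d},\qquad J'=J-2^{r}E_{00}J .
\]
The operator $J$ is the normalized partial trace of $\widetilde{H}$ over the tag. It commutes with all $E_{cd}$ and has norm $\OC(q)$. For $d\ne f$,
\[
J_{c,d}-J_{c,f}=[E_{dc}\widetilde{H}E_{cf},E_{fd}]
\]
is cheap. Therefore so are
\begin{align*}
\widetilde{H}-J&=\sum_{c\ne d}E_{cc}\widetilde{H}E_{dd}+2^{-r}\sum_{c,d}(J_{c,c}-J_{c,d}),\\
J'&=2^{-r}\sum_{c,d}(J_{c,d}-J_{c,0}).
\end{align*}

\emph{The circuit.} For some $m=\OC(q^{2}/\epsilon)$ independent of $r$, the product $(e^{i(\widetilde{H}-J)/m}e^{iJ/m})^{m}$ is within $\epsilon$ of $e^{i\widetilde{H}}$. The unitaries $e^{iJ/m}$ and $e^{iJ'/m}$ differ only on the range of $E_{00}$, whose relative dimension is at most $2^{-r}$. Replacing the first by the second in all $m$ steps thus causes a Hilbert--Schmidt error of at most $2m2^{-r/2}$. This is at most $\epsilon$ for $r=\lceil2\log_{2}(2m/\epsilon)\rceil$, and $r\le n$ when $\gamma$ is small. Finally, implement each of the $2m$ factors to precision $\epsilon/2m$.
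\end{proof}

\subsection{Variational state preparation}

A Hilbert--Schmidt estimate says nothing about a fixed input, and the circuit that prepares a symmetric state need not be a symmetric unitary. States therefore need a separate argument. For a string $x$ with a free track, write $\ket{x;k}=\sqrt{n}P_{k}\ket{x}$, which is a unit vector. Let $w$ be the string whose only nonzero bit is $a_{0}$. We use the reference states
\[
\ket{\mathrm{ref}_{k}}=\begin{cases}\ket{0}^{\otimes2n}&\text{if $k$ is trivial},\\ \ket{w;k}&\text{otherwise.}\end{cases}
\]

\begin{theorem}\label{thm:state}
Let $\psi$ be prepared from $\ket{0}^{\otimes2n}$ by $S$ arbitrary two-qubit gates. Let $p=\Vert P_{k}\psi\Vert>0$, $0<\epsilon<1$ and $S/(p\epsilon)\le2^{\gamma n}$. Then a correlated circuit of depth $\exp\OC(\log^{2}(nS/p\epsilon))$ maps $\ket{\mathrm{ref}_{k}}$ to within $\epsilon$ of $P_{k}\psi/p$, up to a phase. In particular, if $\psi$ is translation invariant, it is prepared from $\ket{0}^{\otimes2n}$ at depth (\ref{eqn:main}).
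\end{theorem}

\begin{proof}
\emph{Masking.} Draw $C$ from Lemma \ref{lem:flat}, and independently draw a uniform string $x=(x_{a},x_{b})$. Write the circuit for $C\psi$ in terms of gates on track $b$ and CNOT gates between the tracks. Conjugate each gate by the bit flip $X^{x}$. The resulting circuit maps $\ket{x}$ to $X^{x}C\psi$. Append single bit flips that remove the mask, so that the output is $C\psi$.

Insert the projectors $\Pi^{a},\Pi^{b}$ required by Proposition \ref{prop:sim}. Also insert $\kb{x}{x}$ at the start. At the end, insert the short formula $F_{x}$ stating that track $a$ is not a translate of $x_{a}$. The result is a product of $\OC(S)+\poly(n)$ elementary operations, and it equals $\kb{\widetilde\psi}{x}$ for some vector $\widetilde\psi$.

The distance $\Vert\widetilde\psi-C\psi\Vert$ is at most the sum of the norms that the projectors remove from the unprojected intermediate states. Before unmasking, each such state has a uniform distribution of bit strings on average over $x$. From then on, each is $C\psi$ with some bits flipped, and Lemma \ref{lem:flat} applies for every fixed $x$. Every summand thus has negligible expectation. Since $x_{a}$ and $x_{b}$ are free except with negligible probability, we can fix $C$ and $x$ so that both are free and $\Vert\widetilde\psi-C\psi\Vert\le p\epsilon/10$.

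\emph{A rank-one Hamiltonian.} Take $r=2$ and $Y=\Phi(\kb{\widetilde\psi}{x})$. Let $c_{0}$ be the tag value of $x$, so that $Y=YE_{c_{0}c_{0}}$, and fix $d\ne c_{0}$. Each $E_{dc}Y$ is a block of $Y$, so Proposition \ref{prop:sim} bounds its cost.

Let $V_{c}$ be a framed gate on the tag that takes $\ket{d}$ to $\ket{c}$, controlled on $F_{x}$. It has polynomial depth by Lemma \ref{lem:frame}. Since $Y=F_{x}Y(1-F_{x})$, conjugation by $V_{c}$ affects only the left side of $E_{dc}Y$. Hence
\begin{equation}
\sum_{c}V_{c}(E_{dc}Y)V_{c}^{\dagger}=\sum_{c}E_{cc}Y=Y .
\end{equation}
So $Y$ itself obeys the cost bound (\ref{eqn:prop}).

On $\HC_{k}$ we have $Y=\sqrt{n}\,\kb{\phi}{x;k}$ with $\phi=P_{k}\widetilde\psi$. The final projector $F_{x}$ makes $\phi$ orthogonal to $\ket{x;k}$. Therefore
\[
e^{t(Y-Y^{\dagger})}\ket{x;k}=\frac{\phi}{\Vert\phi\Vert}\qquad\text{for}\quad t=\frac{\pi}{2\sqrt{n}\,\Vert\phi\Vert}=\OC(1/p).
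\]
Implement this rotation to error $\epsilon/2$, and then apply $C^{-1}$. Since $C$ commutes with $P_{k}$, we have $\Vert C^{-1}\phi-P_{k}\psi\Vert\le p\epsilon/10$. The output is thus within $\epsilon$ of $P_{k}\psi/p$.

\emph{The initial state.} Track $a$ of $w$ is free. Framed flips on track $b$, followed by framed flips on track $a$, therefore take $\ket{w;k}$ to $\ket{x;k}$ up to a phase, in polynomial depth.

For trivial $k$ it remains to produce $\ket{w;k}$ from $\ket{0}^{\otimes2n}$. Rotate every qubit of track $a$ by the same angle, chosen so that Hamming weight one has probability exactly $1/4$. Such an angle exists because the maximal probability exceeds $1/e$. One Grover iteration then gives $\ket{w;k}$ exactly. Its two reflections are $e^{i\pi F}$, where $F$ tests whether track $a$ has weight zero or weight one, respectively. While track $b$ is in $\ket{0}^{\otimes n}$, they equal $e^{i\pi\Phi(F\otimes Z_{b_{0}})/n}$, which Lemma \ref{lem:barr} provides.
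\end{proof}

The following consequence compares correlated and uncorrelated variational eigensolvers. It does not require the uncorrelated trial state to be symmetric.

\begin{corollary}
Let $O$ be a translation invariant observable with $\Vert O\Vert\le1$, and let $\psi$ be any state prepared by $S$ two-qubit gates. Let $0<\epsilon<1$ and $S/\epsilon\le2^{\gamma n/2}$. Then there are a momentum $k$ and a correlated circuit $V$ of depth (\ref{eqn:main}) such that
\[
\bra{\mathrm{ref}_{k}}V^{\dagger}OV\ket{\mathrm{ref}_{k}}\le\bra{\psi}O\ket{\psi}+\epsilon .
\]
\end{corollary}

\begin{proof}
The energy of $\psi$ is the average of the energies of its normalized momentum components, with weights $\Vert P_{k}\psi\Vert^{2}$. Components of weight below $\epsilon/4n$ have total weight at most $\epsilon/4$. Hence one of the others has energy at most $\bra{\psi}O\ket{\psi}+\epsilon/2$. Apply Theorem \ref{thm:state} to it with error $\epsilon/4$.
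\end{proof}

\section{Conclusions}

We have bounded the complexity side of the tradeoff proposed in \cite{vc}. On a periodic lattice, sharing one gate across each layer excludes no state of the initial momentum sector, and it increases the complexity of a symmetric state at most quasi-polynomially. In particular, there is no exponential separation between correlated and uncorrelated circuits for such states. The gain in gradient size at low depth does not reflect a small reachable set at large depth: under the Haar measure on the group of Theorem \ref{thm:group}, every observable of norm one has cost variance $\OC(n4^{-n})$.

These are existence results, and they do not show that gradient descent finds the circuits. Three questions remain. The first is whether the overhead can be made polynomial. The extra logarithm in the exponent comes from the $\log S$ nested sums in (\ref{eqn:rec}), which replace the $\log_{2}n$ qubits that would store the origin. The second is whether Theorem \ref{thm:unitary} holds in operator norm. The third is whether the results persist with one qubit per unit cell, where there is no second track to serve as a frame.

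\appendix

\section{\label{app:flat}Proof of Lemma \ref{lem:flat}}

Call a positive operator \emph{flat} if it is bounded above by $\poly(n)4^{-n}\cdot1+\sigma$, where $\sigma\ge0$ has negligible trace. Unital channels preserve flatness, and so do sums of boundedly many terms. It suffices to make $\mathbb{E}\,C\rho C^{\dagger}$ flat for every density operator $\rho$.

\emph{Twirling one track.} Choose an independent uniform element of $\{\pm1,\pm iX,\pm iY,\pm iZ\}$ on each qubit of track $a$, and let $u$ be their product. By Lemma \ref{lem:frame}, the unitary
\[
[u]^{b}_{0}=\Pb^{b}+\sum_{g}A_{g},\qquad A_{g}=\Lambda^{b}_{g}T_{g}uT_{g}^{\dagger},
\]
has polynomial depth. Let $\tau_{a}$ be the averaged channel. Cross terms with $\Pb^{b}$ vanish because $\mathbb{E}u=0$. For the rest, use $(\sum_{g}A_{g})\rho(\sum_{g}A_{g})^{\dagger}\le n\sum_{g}A_{g}\rho A_{g}^{\dagger}$. The Pauli twirl then gives
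\begin{equation}
\tau_{a}(\rho)\le\Pb^{b}\rho\,\Pb^{b}+n2^{-n}\,1_{a}\otimes\rho',\qquad\rho'=\sum_{g}\tr_{a}(\Lambda^{b}_{g}\rho\Lambda^{b}_{g}),
\label{eqn:twirl}
\end{equation}
where $\tr\rho'\le\tr\rho$. Define $\tau_{b}$ symmetrically. Its version of (\ref{eqn:twirl}) yields
\[
\tau_{b}(2^{-n}1_{a}\otimes\rho')\le2^{-n}\Pb^{a}\otimes\rho'+n4^{-n}\cdot 1,
\]
which is flat. The same holds with the tracks exchanged.

Put $\Pb=\Pb^{a}\Pb^{b}$. Both channels act trivially on operators supported in its range. Applying the two inequalities in turn gives
\[
\tau_{a}\tau_{b}\tau_{a}(\rho)\le\Pb\rho\,\Pb+\text{flat}.
\]
Run this channel in the $Z$, $Y$ and $X$ bases successively, changing basis by correlated layers. The output is at most $K\rho K^{\dagger}+\text{flat}$, where $K=\Pb_{X}\Pb_{Y}\Pb_{Z}$ and subscripts indicate the basis. It remains to show that $\Vert K\Vert$ is negligible. Since $K$ is a tensor product over the tracks, we work on one track.

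\emph{No state is periodic in all three bases.} Let $I$ be the set of elements of order two in $G$, so $|I|\le2^{D}$. Let $N^{g}$ project onto the strings invariant under $g$. The projector onto strings that are not free is
\[
\sum_{g\in I}N^{g}+R,
\]
where $R$ is diagonal, has entries bounded by $2^{D}$, and is supported on strings whose stabilizer has order at least three. Such a stabilizer contains a subgroup of order at least three with at most two generators. So $R$ has rank at most $n^{2}2^{n/3}$, while each $N^{g}$ has rank $2^{n/2}$. Expanding the product over the three bases gives boundedly many terms, of three kinds.

\begin{enumerate}
\item The term contains $R$. Projectors of ranks $m,m'$ that are diagonal in two different Pauli bases have a product of norm at most $(mm'2^{-n})^{1/2}$. Applied to $R$ and an adjacent factor, this bounds the term by $\poly(n)2^{-n/12}$.
\item The term contains adjacent factors $N^{g},N^{g'}$ with $g\ne g'$, say in the bases $X$ and $Y$. Their product factorizes over the $n/4$ cosets of $\langle g,g'\rangle$. On the coset of $h$, the two projectors require $X_{h}X_{h+g}=1$ and $Y_{h}Y_{h+g'}=1$. These Pauli operators anticommute, so each coset contributes a factor of at most $2^{-1/2}$. The term has norm at most $2^{-n/8}$.
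\item The term is $N^{g}_{X}N^{g}_{Y}N^{g}_{Z}$. It vanishes, because the commuting operators $X_{h}X_{h+g}$, $Y_{h}Y_{h+g}$ and $Z_{h}Z_{h+g}$ have product $-1$.
\end{enumerate}
Thus $\Vert K\Vert$ is negligible. \qed

\section{\label{app:cost}Proof of (\ref{eqn:cost})}

We use the following bound on Suzuki's product formulas \cite{bacs}. Let $H_{1},\dots,H_{m}$ be Hermitian with norms at most $\tau$, where $\tau\ge1$, and let $|t|\le1$. Then $e^{it\sum_{j}H_{j}}$ is within $\eta$ of a product of
\begin{equation}
\OC\Big(m^{2}\tau\exp\big(2\sqrt{\ln5\,\ln(m\tau/\eta)}\big)\Big)
\label{eqn:suzuki}
\end{equation}
factors $e^{isH_{j}}$ with $|s|\le1$.

Each Hermitian part of $Y$ is a real combination of $\OC(B)$ terms $A$ or $i[A,A']$, where $A$ and $A'$ are Hermitian parts of the $Y_{i}$. We rewrite each commutator as a combination of conjugates of $A'$.

Let $s=1/4B$, and let $\mathcal{X}$ be the map $A'\mapsto s[A,A']$. It has real spectrum, and norm at most $1/2$ with respect to the operator norm. Each $e^{it\mathcal{X}}$ is conjugation by $e^{itsA}$, and so is an isometry. Hence $\sin\mathcal{X}=\frac12\int_{-1}^{1}e^{it\mathcal{X}}\mathcal{X}\,dt$ also has norm at most $1/2$. The arcsine series gives
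\[
\mathcal{X}=\sum_{j\ge0}\beta_{j}(\sin\mathcal{X})^{2j+1},\qquad\beta_{j}\ge0,\qquad\sum_{j}\beta_{j}=\pi/2,
\]
and truncation to $j<q$ causes an error of at most $4^{-q}$. Each $i(\sin\mathcal{X})^{2j+1}$ is a real combination of the maps $e^{il\mathcal{X}}$ with $|l|\le2j+1$, and its coefficients have total modulus one. Therefore
\[
\Big\Vert\,i[A,A']-\sum_{|l|<2q}\mu_{l}\,e^{ilsA}A'e^{-ilsA}\Big\Vert\le4B^{2}4^{-q},\qquad\sum_{l}|\mu_{l}|\le2\pi B,
\]
with real $\mu_{l}$.

With $q=\OC(\log(B/\eta))$, each Hermitian part of $Y$ is within $\eta/3$ of a sum of $\OC(Bq)$ Hermitian terms of norm $\poly(B)$. The exponential of each term, for a time at most one, is an exact product of $\poly(B,q)$ exponentials of Hermitian parts of the $Y_{i}$, each for a time at most one. Apply (\ref{eqn:suzuki}) with error $\eta/3$. For large enough $\kappa$, the total number of these exponentials is at most $M/3$. Implementing each to precision $\eta/M$ proves (\ref{eqn:cost}). \qed

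\end{document}
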